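# Irreversibility and the Issue of Dimensionality in Particle Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract –** *A particle filter can need exponentially many particles in high dimension, even when a single coordinate is measured. We study the standard filter with resampling, on data generated by the model. The state follows stationary linear Gaussian dynamics with non-degenerate noise, and arbitrary non-linear sensors depend on $m$ fixed linear functionals of it. We give a sufficient number of particles that does not involve the state dimension. It is proportional to the importance sampling cost of one observation, and polynomial in the horizon, the inverse accuracy and the relaxation time. Its degree in the relaxation time is $O(m(1+\kappa)\log(2+\kappa))$, where $\kappa$ measures the irreversibility of the dynamics. For reversible dynamics with non-negative spectrum, any degree above $m/2$ suffices. For the likelihood estimate, $m/2$ is optimal, and for large $\kappa$ the general degree is optimal up to the logarithm. Under a second moment bound, a quasi-polynomial result holds with non-linear feedback through the sensed coordinates. Finally, for a finely sampled polynomial tracking model of order $d$ with state noise, started in the Kalman steady state, we prove a sharp threshold at $\log N\sim 7\zeta(3)d^2/(4\pi^2)$.*

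**Keywords:** Particle filtering, curse of dimensionality, reversibility, mutual information, tracking.

## 1 Introduction

Particle filters approximate the posterior law of a hidden state by $N$ weighted samples. They apply to non-linear and non-Gaussian models, and their Monte Carlo (MC) error decays as $N^{-1/2}$ in any dimension. The constant in front of this rate, however, can be very large.

Bengtsson, Bickel and Li [5] showed that the weights collapse when many independent measurements arrive together. Bui Quang, Musso and Le Gland [7] pointed to another mechanism. In their tracking model only the position is measured, while the state contains the position and $d-1$ derivatives. Treating the data as one batch, they proved that an upper bound on the MC error grows exponentially with $d$. They expected the same behaviour in non-linear models.

This leaves a basic question. When a few sensors watch a large system, and the filter resamples at every step, does the state dimension matter? Each observation is easy to assimilate, but a long series of them may reveal the whole state.

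The purpose of this paper is to answer this question for linear Gaussian dynamics and non-linear sensors. Suppose that the dynamics is stationary with non-degenerate noise, that the sensors depend on $m$ fixed linear functionals of the state, and that the data follow the model. We prove that the unmodified filter has error at most $\varepsilon$ after $n$ steps once

$$N\ \ge\ K\,(40n/\varepsilon)^5\,(4e\tau)^{Cm(1+\kappa)\log(2+\kappa)} .$$

Here $C$ is an absolute constant, $K$ measures the difficulty of one observation, $\tau$ is a relaxation time, and $\kappa$ vanishes exactly when the dynamics is reversible. The state may have any number of slow modes. In this class of models, adding dimensions can therefore make the filter inefficient only by increasing $m$, $K$, $\tau$ or $\kappa$.

Section 2 recalls the algorithm. Section 3 gives a sequential counterpart of the error indicator of [7] and discusses earlier work. Section 4 contains the main result, its extension to non-linear feedback, and lower bounds. In section 5 we return to the model of [7], with state noise and resampling, and find the exact exponent of the number of particles. The longer calculations are in the appendices.

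## 2 Particle filtering

Let $(X_k)$ be a Markov chain in $\mathbb R^d$. Given this chain, the observations $Y_k$ are independent, with positive densities $h_k(\cdot|X_k)$ with respect to a fixed measure. We write $p_k$ for the law of $X_k$ given $Y_{1:k}$, $q_k$ for its law given $Y_{1:k-1}$, and $Z_k=p(Y_{1:k})$ for the likelihood.

The sequential importance resampling (SIR) filter starts from $N$ independent particles $\xi_1^i\sim q_1$. At time $k$ it forms

$$\hat q_k=\frac1N\sum_i\delta_{\xi_k^i},\qquad \hat p_k=\sum_iw_k^i\delta_{\xi^i_k},\qquad w_k^i\propto h_k(Y_k|\xi_k^i).$$

Each $\xi^i_{k+1}$ is then obtained independently, by drawing a parent from $\hat p_k$ and applying the state transition. The likelihood is estimated by $\hat Z_n=\prod_{k\le n}\langle\hat q_k,h_k(Y_k|\cdot)\rangle$.

Set $R_k=\hat Z_k/Z_k$ and $R_0=1$. For fixed data, the classical unbiasedness property [12] reads

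$$E\big[R_{k-1}\langle\hat q_k,\phi\rangle\big]=\langle q_k,\phi\rangle. \tag{1}$$

Similarly, given the data and the particles up to time $s$, the mean of $\hat Z_n/\hat Z_s$ is

$$\sum_iw_s^i\,p(Y_{s+1:n}|X_s=\xi_s^i). \tag{2}$$

We call the filter *$\varepsilon$-accurate at time $n$* if, for every measurable $\phi$ with $|\phi|\le1$,

$$E|\langle\hat p_n,\phi\rangle-\langle p_n,\phi\rangle|\le\varepsilon\qquad\text{and}\qquad E|R_n-1|\le\varepsilon .$$

These expectations are over the particles and over data generated by the model. Throughout, $\mathcal I(\cdot\,;\cdot)$ is mutual information, $\|\cdot\|$ is the operator norm, and $C$ is an absolute constant that may change from line to line.

## 3 The effect of resampling

### 3.1 The particle approximation error

For $1\le s\le n$, let

$$G_s(x)=\frac{p(Y_{s:n}|X_s=x)}{p(Y_{s:n}|Y_{1:s-1})}.$$

This is the density, with respect to $q_s$, of the law of $X_s$ given $Y_{1:n}$. The indicator $I(f,h)$ of [7] is $\sup_xG_1(x)$ in their model. With resampling, the relevant quantities are the typical values of all the $G_s(X_s)$.

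**Proposition 1.** *Let $\Lambda>0$.*

*(a) The filter is $\varepsilon$-accurate at time $n$ with*
$$\varepsilon=2n\sqrt{\Lambda/N}+4\sum_{s=1}^n\Pr(G_s(X_s)>\Lambda).$$

*(b) For every $s\le n$,*
$$\Pr(R_n>1/2)\le2\Pr(G_s(X_s)\le\Lambda)+3\sqrt{N/\Lambda}.$$

*Proof.* (a) Fix the data and $|\phi|\le1$. Define

$$\phi_s(x)=\frac{Z_{s-1}}{Z_n}\,E\Big[\phi(X_n)\prod_{k=s}^nh_k(y_k|X_k)\,\Big|\,X_s=x\Big],$$

where the expectation is over the state transitions only. Then $|\phi_s|\le G_s$. The variables $T_0=\langle p_n,\phi\rangle$ and $T_s=R_{s-1}\langle\hat q_s,\phi_s\rangle$ satisfy

$$T_n=R_n\langle\hat p_n,\phi\rangle,\qquad T_s-T_{s-1}=R_{s-1}\langle\hat q_s-\nu_s,\phi_s\rangle,$$

where $\nu_s$ is the common law of the $\xi_s^i$ given the earlier particles.

Let $\phi_s'=\phi_s1_{\{G_s\le\Lambda\}}$. Conditional independence, the Cauchy–Schwarz inequality and (1) give

$$E\big[R_{s-1}|\langle\hat q_s-\nu_s,\phi'_s\rangle|\big]\le E\Big[R_{s-1}\sqrt{\langle\nu_s,\phi_s'^2\rangle/N}\Big]\le\sqrt{\langle q_s,\phi_s'^2\rangle/N}\le\sqrt{\Lambda/N}.$$

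By (1), the contribution of $\phi_s-\phi_s'$ is at most

$$2\langle q_s,G_s1_{\{G_s>\Lambda\}}\rangle=2\Pr(G_s(X_s)>\Lambda\,|\,Y_{1:n}).$$

Summing over $s$ and averaging over the data yields $E|T_n-T_0|\le\varepsilon/2$. For $\phi=1$ this bounds $E|R_n-1|$. Finally, $|\langle\hat p_n,\phi\rangle-T_n|\le|R_n-1|$.

(b) Let $a=\sqrt{N/\Lambda}$. Given $Y_{1:k-1}$ and the particles up to time $k$, the observation $Y_k$ has density $y\mapsto\langle q_k,h_k(y|\cdot)\rangle$. Hence $(R_k)$ is a martingale under the joint law of data and particles, and

$$\Pr(R_{s-1}<a,\ R_n>1/2)\le2a.$$

Given all the data and the particles up to time $s$, the mean of $R_n$ is $R_{s-1}\langle\hat q_s,G_s\rangle$, a variable of expectation one. If $R_{s-1}\ge a$ and some $G_s(\xi_s^i)>\Lambda$, this variable exceeds $a\Lambda/N=1/a$. That has probability at most $a$.

Finally, the event that $R_n>1/2$ while all $G_s(\xi_s^i)\le\Lambda$ has probability at most

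$$2E\big[R_{s-1}\langle\hat q_s,G_s1_{\{G_s\le\Lambda\}}\rangle\big]=2\Pr(G_s(X_s)\le\Lambda).\qquad\square$$

The following standard fact controls such ratios in Gaussian models.

**Lemma 1.** *Let $(U,V)$ be jointly Gaussian with $\mathcal I(U;V)=I<\infty$, and let $j=\log[p(V|U)/p(V)]$. Then $Ee^{t(j-I)}\le e^{t^2I}$ for $|t|\le1$.*

*Proof.* Let $\rho_i$ be the canonical correlations, so that $I=-\frac12\sum\log(1-\rho_i^2)$. The normalized sums $A_i$ and differences $B_i$ of the canonical pairs are independent standard Gaussian variables, and $j-I=\frac12\sum\rho_i(A_i^2-B_i^2)$. Thus $Ee^{t(j-I)}=\prod(1-t^2\rho_i^2)^{-1/2}$. Convexity of $x\mapsto-\log(1-x)$ concludes. $\square$

### 3.2 Weight collapse and earlier bounds

Proposition 1 combines the martingale decomposition of Del Moral [12] with the truncation used by Chatterjee and Diaconis [8] for importance sampling. Related bounds, polynomial in the horizon under coverage and $\chi^2$ assumptions, appear in [13]. We use it as a tool. Our task is to bound $G_s(X_s)$ independently of the dimension.

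The collapse criterion of [5] and the effective dimensions of [1], [9] concern one correction step. So do the recent bounds of González, Elvira and Míguez [14], which can be independent of the state dimension when the observation dimension is fixed. Applied to a batch, they face an observation dimension proportional to $n$. Iterating one-step estimates as in [10] gives constants exponential in $n$.

The classical time-uniform bounds [12] use mixing constants of the whole state, which generally deteriorate with $d$. Rebeschini and van Handel [18] obtain dimension-free bounds for a modified algorithm, local test functions and weakly interacting components. We know of no earlier bound for the unmodified filter that is dimension-free and polynomial in both the horizon and the relaxation time in the setting below.

## 4 Analysis of the MC error with non-linear sensors

Consider the model

$$X_k=FX_{k-1}+W_k,\qquad S_k=HX_k,\qquad Y_k\sim h_k(\cdot|S_k). \tag{3}$$

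The $W_k\sim\mathcal N(0,Q)$ are independent, $Q$ is positive definite, $F$ has spectral radius below one, and $H$ is an $m\times d$ matrix of rank $m$. The initial state is $X_0\sim\mathcal N(0,P)$, where $P=FPF^T+Q$.

The likelihoods are arbitrary. We let $K$ be a finite number such that, for some positive probability densities $g_k$,

$$E\big[h_k(Y_k|S_k)/g_k(Y_k)\big]\le K,\qquad k\le n. \tag{4}$$

If $g_k$ is the density of $Y_k$, the left side is the mean second moment of the normalized importance weights for that single observation. It depends only on $h_k$ and on the $m$-dimensional law of $S_k$. One can take $K=2$ for any one-bit sensor, and $K=\det(I+\operatorname{Cov}S_k)$ for a linear sensor with standard Gaussian noise.

The dynamics enters through two numbers, which do not depend on the choice of coordinates:

$$\tau=\|Q^{-1/2}PQ^{-1/2}\|,\qquad \kappa=\|Q^{-1/2}(FP-PF^T)Q^{-1/2}\|.$$

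The first is a relaxation time. Since $FP-PF^T=E[X_1X_0^T-X_0X_1^T]$, the second vanishes exactly when the chain is reversible. It is a discrete-time sector constant [3], [16]. We also define the *memory* seen by the sensors,

$$J=\mathcal I(X_0;S_1,S_2,\dots).$$

**Theorem 1.** *In model (3)–(4), let $0<\varepsilon,t\le1$. The SIR filter is $\varepsilon$-accurate at time $n$ whenever*

$$N\ge K\,(40n/\varepsilon)^{4+1/t}\,e^{(1+t)J}. \tag{5}$$

*Moreover, in every dimension $d$:*

*(i) If $\kappa=0$, then $J\le m\log\tau$. If in addition the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $F$ are non-negative, then*
$$J\le\frac12\sum_{j=1}^m\log\frac1{1-\lambda_j^2}\le\frac m2\log\tau .$$

*(ii) For every $\kappa$,*
$$J\le m\log\tau+m(1+2\kappa)\log(2+\kappa^2)\log(4e\tau).$$

The sum in (i) is the memory of the system reduced to its $m$ slowest modes. The other $d-m$ modes add nothing to the bound, however they are mixed into the measurements.

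### 4.1 Relationship between the MC error and the memory

Let $u=40n/\varepsilon$. The next lemma removes the sensors from the problem. It does not use the linearity of the dynamics.

**Lemma 2.** *Suppose that for each $s<n$ there is a positive probability density $r_s$ such that*
$$D_s=\frac{p(S_{s+1:n}|X_s)}{r_s(S_{s+1:n})}$$
*exceeds $\Lambda_0\ge1$ with probability at most $3/u$. Then $N\ge Ku^4\Lambda_0$ particles give $\varepsilon$-accuracy at time $n$.*

*Proof.* Put $D_n=1$ and $A_s=h_s(Y_s|S_s)/g_s(Y_s)$. Weighting the model by $1/(A_sD_s)$ amounts to drawing $Y_s$ from $g_s$ and $S_{s+1:n}$ from $r_s$, independently of $(X_s,Y_{1:s-1})$. Under this new law, $X_s$ has law $q_s$ given all the data. Since $\langle q_s,G_s\rangle=1$, we obtain

$$E\big[G_s(X_s)/(A_sD_s)\big]\le1 .$$

Markov's inequality, applied to this ratio and to $A_s$, gives $\Pr(G_s(X_s)>Ku^2\Lambda_0)\le5/u$. Proposition 1(a) then bounds the error by $22n/u\le\varepsilon$. $\square$

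To obtain (5), take for $r_s$ the density of $S_{s+1:n}$. By stationarity, $\mathcal I(X_s;S_{s+1:n})\le J$, so Lemma 1 gives $ED_s^t\le e^{t(1+t)J}$. Lemma 2 applies with $\Lambda_0=u^{1/t}e^{(1+t)J}$.

It remains to bound $J$. We choose coordinates in which $P=I$ and $H$ has orthonormal rows. Then $Q=I-FF^T$ and $\tau=1/(1-\rho^2)$, where $\rho=\|F\|<1$. The spectral density of the state is

$$\Sigma(\omega)=(I-e^{-i\omega}F)^{-1}Q(I-e^{i\omega}F^T)^{-1}.$$

Let $M=(I+F)^{-1}(I-F)$, with symmetric part $M_+$ and skew part $M_-$. Write $c_\omega=\cos(\omega/2)$ and $s_\omega=\sin(\omega/2)$.

**Lemma 3.** *The eigenvalues of $M_+$ lie in $[\frac{1-\rho}{1+\rho},\frac{1+\rho}{1-\rho}]$, and $\kappa=\|M_+^{-1/2}M_-M_+^{-1/2}\|$. For $z\in\mathbb C^d$,*

$$z^*\Sigma(\omega)^{-1}z=c_\omega^2|M_+^{1/2}z|^2+|M_+^{-1/2}(c_\omega M_-+is_\omega I)z|^2. \tag{6}$$

*Proof.* For $z=(I+F)w$ we have $z^*M_+z=|w|^2-|Fw|^2$, while $|z|$ lies between $|w|-|Fw|$ and $|w|+|Fw|$. This gives the first claim.

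With $T=(I+M)^{-1}$ we have $F=T(I-M)$, and therefore

$$Q=4TM_+T^T,\qquad F-F^T=-4TM_-T^T,\qquad I-e^{-i\omega}F=2e^{-i\omega/2}T(c_\omega M+is_\omega I).$$

The first two identities give the formula for $\kappa$. The first and third give $z^*\Sigma^{-1}z=|M_+^{-1/2}(c_\omega M+is_\omega I)z|^2$. When this square is expanded, the cross term vanishes because $c_\omega M_-+is_\omega I$ is skew-Hermitian. $\square$

Extend the chain to $k\in\mathbb Z$. Write $S^-=(S_k)_{k\le0}$ and $S^+=(S_k)_{k\ge1}$, and let

$$\tilde X_k=X_k-E[X_k|S^-,S^+].$$

This stationary Gaussian process is independent of $(S^-,S^+)$. By the Wiener smoothing formula [6] and the Schur complement identity, its spectral density is

$$\Sigma-\Sigma H^T(H\Sigma H^T)^{-1}H\Sigma=B(B^T\Sigma^{-1}B)^{-1}B^T, \tag{7}$$

where the columns of $B$ form an orthonormal basis of $\ker H$.

### 4.2 Reversible dynamics

The idea is that the sensors can only see the memory that the residual process $\tilde X$ has lost. In the reversible case it loses at most $m$ modes at each end of the spectrum.

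*Proof of Theorem 1(i).* The Markov property and the chain rule give

$$\mathcal I(X_0;X_1)=\mathcal I(X_0;X_1,S^+)=J+\mathcal I(X_0;X_1|S^+).$$

Since $S^-$ is independent of $(X_1,S^+)$ given $X_0$,

$$\mathcal I(X_0;X_1|S^+)=\mathcal I(X_0,S^-;X_1|S^+)\ge\mathcal I(X_0;X_1|S^-,S^+)=\mathcal I(\tilde X_0;\tilde X_1).$$

Consequently,

$$J\le\mathcal I(X_0;X_1)-\mathcal I(\tilde X_0;\tilde X_1). \tag{8}$$

Let $\kappa=0$, so that $F$ and $M$ are symmetric. With $\ell(\lambda)=-\frac12\log(1-\lambda^2)$, the first term of (8) is $\sum_{j\le d}\ell(\lambda_j)$. Formula (6) becomes

$$\Sigma(\omega)^{-1}=c_\omega^2M+s_\omega^2M^{-1}. \tag{9}$$

One real congruence brings $B^TMB$ to $\operatorname{diag}(b_j)$ and $B^TM^{-1}B$ to $\operatorname{diag}(1/b_j)$, with $0<b_1\le\dots\le b_{d-m}$. By (7) and the scalar case of (9), $\tilde X$ is then an injective linear image of $d-m$ independent first-order autoregressions, with coefficients $\mu_j=(1-b_j)/(1+b_j)$. The second term of (8) is thus $\sum_{j\le d-m}\ell(\mu_j)$.

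The $b_j^2$ are the min–max values of $x^TMx/x^TM^{-1}x$ on $\ker H$. On the whole space, these values are $(1-\lambda_j)^2/(1+\lambda_j)^2$. As $\ker H$ has codimension $m$, the Courant–Fischer theorem gives

$$\lambda_j\ge\mu_j\ge\lambda_{j+m}.$$

This is the interlacing of poles and zeros familiar for symmetric systems [20].

Write $\ell=\ell_++\ell_-$, where $\ell_+(\lambda)=\ell(\max(\lambda,0))$ is non-decreasing and $\ell_-$ is non-increasing. Then $\ell_+(\mu_j)\ge\ell_+(\lambda_{j+m})$ and $\ell_-(\mu_j)\ge\ell_-(\lambda_j)$. Hence (8) yields

$$J\le\sum_{j\le m}\ell_+(\lambda_j)+\sum_{j>d-m}\ell_-(\lambda_j).$$

Each term is at most $\frac12\log\tau$, and the second sum vanishes when all $\lambda_j\ge0$. $\square$

### 4.3 Irreversible dynamics

We compare the chain with a reversible one. The comparison loses a constant factor in every direction, so we also bound the number of directions in which it is needed.

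*Proof of Theorem 1(ii).* Let $V=\operatorname{Cov}(X_0|S^+)$, so that $J=-\frac12\log\det V$. For a unit vector $z$, set

$$a=|c_\omega|\,|M_+^{1/2}z|,\qquad b=|s_\omega|\,|M_+^{-1/2}z|.$$

By Lemma 3, $z^*\Sigma^{-1}z=a^2+b'^2$ for some $b'\ge0$ with $|b'-b|\le\kappa a$.

*Comparison.* We have $a^2+b'^2\le(2+\kappa^2)(a^2+b^2)$. By (9), this means that $\Sigma\succeq\Sigma_0/(2+\kappa^2)$, where $\Sigma_0$ is the spectral density of the reversible chain with identity covariance and matrix $F_0=(I+M_+)^{-1}(I-M_+)$. Denote by $V_0$ and $J_0$ the corresponding quantities for this chain, with the same $H$. Lemma 3 gives $\|F_0\|\le\rho$, so $J_0\le m\log\tau$ by (i).

A Gaussian conditional variance is an infimum of variances of linear combinations, and each of these is monotone in the spectral density. Therefore

$$V\succeq V_0/(2+\kappa^2). \tag{10}$$

*Number of directions.* We have

$$\tfrac12|\sin\omega|\le ab\le ab'+\kappa a^2\le(\tfrac12+\kappa)(a^2+b'^2),$$

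so $\|\Sigma(\omega)\|\le(1+2\kappa)/|\sin\omega|$. Also $\|\Sigma(\omega)\|\le\sum_{k\in\mathbb Z}\rho^{|k|}\le4\tau$.

The matrix $\Sigma^{1/2}H^T(H\Sigma H^T)^{-1}H\Sigma^{1/2}$ is an orthogonal projection of rank $m$. As in the theory of dynamic principal components [6], the term subtracted in (7) thus has trace at most $m\|\Sigma\|$. Since $V\succeq\operatorname{Cov}\tilde X_0$ and $\sin(\pi x/2)\ge x$ on $[0,1]$,

$$\operatorname{Tr}(I-V)\le m\int_{-\pi}^\pi\|\Sigma(\omega)\|\frac{d\omega}{2\pi}\le m(1+2\kappa)\int_0^1\min(4\tau,1/x)\,dx=m(1+2\kappa)\log(4e\tau). \tag{11}$$

*Conclusion.* Let $v_j$ and $v_{0,j}$ be the ordered eigenvalues of $V$ and $V_0$. They lie in $(0,1]$ and satisfy

$$-\log v_j\le-\log v_{0,j}+2(1-v_j)\log(2+\kappa^2).$$

For $v_j<1/2$ this follows from (10). For $v_j\ge1/2$ it follows from $-\log v_j\le2(1-v_j)\log2$. Summing over $j$ gives $J\le J_0+\log(2+\kappa^2)\operatorname{Tr}(I-V)$, and (11) concludes. $\square$

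### 4.4 Non-linear feedback

The dimension remains absent when the sensed coordinates act non-linearly on the whole state. Replace the dynamics in (3) by

$$X_k=FX_{k-1}+\psi_k(S_{k-1})+W_k, \tag{12}$$

where $\psi_k:\mathbb R^m\to\mathbb R^d$ is measurable and $X_0$ has an arbitrary law. The quantities $P,\tau,\kappa$ are still defined from $(F,Q)$.

**Theorem 2.** *In model (12), assume (4) and $E[X_kX_k^T]\preceq LP$ for $1\le k\le n$, with $L\ge1$. For $0<\varepsilon\le1$, the SIR filter is $\varepsilon$-accurate at time $n$ whenever*

$$\log N\ge\log K+C\,m(1+\kappa)\log(2\tau)\,\log^2(40m\tau Ln/\varepsilon).$$

The proof is in Appendix A.

### 4.5 Discussion

The next proposition, proved in Appendix B, shows that the powers of $\tau$ in Theorem 1 are nearly optimal for the likelihood estimate.

**Proposition 2.** *(i) Fix $m$ and $0<\eta<1/2$. There are reversible models (3) with non-negative spectrum, $K=2$ and $n=O(m\log\tau)$, such that $\Pr(R_n>1/2)\to0$ as $\tau\to\infty$ whenever $N=o(\tau^{m(1/2-\eta)})$.*

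*(ii) There are absolute constants $c,\kappa_0>0$ with the following property. For all $m\ge1$, $\kappa\ge\kappa_0$ and $\tau\ge\kappa^2$, some model (3) with parameters at most $\kappa$ and $\tau$, with $K\le3^m$ and $n\le\tau$, has $\Pr(R_n>1/2)\le1/2$ for all $N\le\tau^{cm\kappa}$.*

To interpret $\kappa$, sample the diffusion $dX=-AX\,dt+(A+A^T)^{1/2}dW$ with period $\Delta$. Then $P=I$ and $F=e^{-\Delta A}$. With $w_t=e^{-tA^T}w$,

$$w^*Qw=\int_0^\Delta w_t^*(A+A^T)w_t\,dt,\qquad w^*(F-F^T)w=\int_0^\Delta w_t^*(A^T-A)w_{\Delta-t}\,dt .$$

The Cauchy–Schwarz inequality gives $\kappa\le\|(A+A^T)^{-1/2}(A-A^T)(A+A^T)^{-1/2}\|$, as in [3].

Take for $A$ any Galerkin truncation of the advection–diffusion operator $a-\nu\nabla^2+v\cdot\nabla$ on a periodic domain, with $a,\nu>0$ and $v$ divergence-free. Then

$$\tau\le\frac1{1-e^{-2a\Delta}},\qquad\kappa\le\frac{\sup|v|}{2\sqrt{a\nu}}.$$

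Neither the resolution nor the size of the domain appears. The degree in Theorem 1 is governed by the number of sensors and by the strength of transport relative to dissipation.

## 5 Analysis of the MC error in the tracking model

We now add state noise to the model of [7]. With $\nabla x_k=x_k-x_{k-1}$, the position and its measurement follow

$$\nabla^dx_k=\Delta^dw_k,\qquad y_k=x_k+v_k, \tag{13}$$

where the $w_k$ and $v_k$ are independent standard Gaussian variables. The state is $X_k=(x_k,\dots,x_{k-d+1})$. If it is expressed through the derivatives of the interpolating polynomial, the transition matrix is exactly the Taylor matrix of [7]. The state noise has rank one, so section 4 does not apply.

We take $X_0\sim\mathcal N(0,P_0)$, where $P_0$ is the steady-state covariance of the Kalman filter. The target has thus already been acquired. We also take $\Delta=d^{-2}$.

The innovation variance is then $1+O(1/d)$ (Appendix C). This variance equals the mean second moment of the normalized weights under the exact predictor. A one-step analysis therefore sees almost uniform weights.

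**Theorem 3.** *In this setting, let $c_*=7\zeta(3)/(4\pi^2)\approx0.213$, fix $0<\eta<c_*$, and let $d\to\infty$.*

*(i) If $N\ge e^{(c_*+\eta)d^2}$, then for large $d$ the SIR filter is $e^{-cd^2}$-accurate at every time $n\le e^{cd^2}$, where $c>0$ depends only on $\eta$.*

*(ii) If $N\le e^{(c_*-\eta)d^2}$, then for any $s\ge1$ the following holds with probability tending to one, uniformly in $s$. At some time in $(s,s+d^6]$, the position of every particle is at distance at least $e^{\eta d/2}$ from that of the target.*

The threshold is the limit $J_*$, as $w\to\infty$, of

$$J_w=\mathcal I(X_s;Y_{s+1:s+w}|Y_{1:s}),$$

which does not depend on $s$. We first compute it for stable autoregressions.

**Proposition 3.** *Replace the position in (13) by a real autoregression with spectral density $f(\omega)=\sigma^2/|a(e^{i\omega})|^2$, where $a(z)=\prod_{j\le d}(1-\alpha_jz)$ and $|\alpha_j|<1$. On the unit circle, write $|a|^2+\sigma^2=b_0^2\prod_{j\le d}|1-\beta_jz|^2$ with $|\beta_j|<1$. Then*

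$$J_*=\frac12\sum_{i,j}\log\left|\frac{1-\beta_i\beta_j}{1-\alpha_i\beta_j}\right|. \tag{14}$$

*Proof.* We use the strong Szegő theorem in the following form [15], [19]. For a stationary scalar Gaussian process with smooth positive spectral density $g$, the mutual information between past and future is

$$\mathcal E(g)=\frac12\sum_{k\ge1}k\,c_k(g)^2,$$

where the $c_k(g)$ are the Fourier coefficients of $\log g$.

Let the superscripts $-$ and $+$ denote times $k\le0$ and $k\ge1$ in the two-sided stationary model. The chain rule gives

$$\mathcal I(x^-;x^+)=\mathcal I(x^-,y^-;x^+,y^+)=\mathcal I(y^-;y^+)+\mathcal I(x^-;y^+|y^-)+\mathcal I(y^-;x^+|y^+)+\mathcal I(x^-;x^+|y).$$

The second term is $J_*$. So is the third, because $(x_k,y_k)$ and $(x_{1-k},y_{1-k})$ have the same law. The smoothing error has spectral density $f/(1+f)$. Hence

$$2J_*=\mathcal E(f)-\mathcal E(1+f)-\mathcal E\Big(\frac f{1+f}\Big)=\sum_{k\ge1}k\,c_k(1+f)\,c_k\Big(\frac f{1+f}\Big).$$

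These two coefficients are $\sum_j(\alpha_j^k-\beta_j^k)/k$ and $\sum_j\beta_j^k/k$. Summing the logarithmic series gives (14). $\square$

Appendix C extends (14) to model (13) and shows that

$$J_*=(c_*+o(1))d^2,\qquad J_*-J_{d^6}\to0. \tag{15}$$

*Proof of Theorem 3.* (i) Given $Y_{1:s-1}$, Lemma 1 applies to $\log G_s(X_s)$. Its mean is at most $\mathcal I(X_s;Y_s|Y_{1:s-1})+J_*=(c_*+o(1))d^2$. Take $\Lambda=e^{(c_*+\eta/2)d^2}$. A Chernoff bound with a small fixed $t$ gives $\Pr(G_s(X_s)>\Lambda)\le e^{-c'd^2}$, where $c'>0$ depends only on $\eta$. Proposition 1(a) concludes.

(ii) Let $w=d^6$ and $Y^+=Y_{s+1:s+w}$. Given $X_s=x$, this vector has a law $\mathcal N(Ox,\Gamma)$ with $\Gamma\succeq I$.

Condition on $Y_{1:s}$ and on the particles at time $s$. The vector $\Gamma^{-1/2}Y^+$ is then Gaussian. Its covariance is the identity plus a positive semidefinite matrix of rank at most $d$, and has determinant $e^{2J_w}$. Its projection on a suitable $d$-dimensional subspace therefore has density at most $(2\pi)^{-d/2}e^{-J_w}$.

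Put $D=e^{3\eta d/4}$. A ball of radius $D$ in $\mathbb R^d$ has volume at most $(2\pi eD^2/d)^{d/2}$. By (15),

$$\Pr\Big(\min_i|\Gamma^{-1/2}(Y^+-O\xi_s^i)|\le D\Big)\le N(eD^2/d)^{d/2}e^{-J_w}\to0 .$$

Thus (2) and Markov's inequality give, with probability tending to one,

$$\hat Z_{s+w}/\hat Z_s\le d\,(2\pi)^{-w/2}e^{-D^2/2}.$$

Let $\delta_k$ be the distance from $y_k$ to the nearest particle position. Each factor of $\hat Z_{s+w}/\hat Z_s$ is at least $(2\pi)^{-1/2}N^{-1}e^{-\delta_k^2/2}$. It follows that

$$\sum_{k=s+1}^{s+w}\delta_k^2\ge D^2-2w\log N-2\log d .$$

For large $d$, some $\delta_k$ therefore exceeds $e^{\eta d/2}+d$. With probability tending to one, $|y_k-x_k|\le d$ throughout the window, which proves the claim. $\square$

## 6 Conclusion

For stationary linear Gaussian dynamics with non-degenerate noise, seen through $m$ fixed linear functionals, the cost of the standard particle filter is bounded independently of the state dimension. This holds for any non-linear sensors with finite one-observation cost. The bound is polynomial in the relaxation time, with a degree set by $m$ and by the irreversibility of the dynamics.

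The tracking model shows the opposite behaviour. Its one-step weights are nearly uniform, yet $e^{(c_*+o(1))d^2}$ particles are needed to keep the target. Both results follow from the information that the future observations carry about the present state.

Our bounds are averaged over data generated by the model, and they are not uniform in time. We do not know whether the factor $\log(2+\kappa^2)$ in Theorem 1 is necessary, or whether Theorem 2 can be made polynomial.

## Appendix A

We prove Theorem 2, in the coordinates of section 4.1 and with $u=40n/\varepsilon$.

*Removing the feedback.* Fix $s<n$ and let $U=FX_s+\psi_{s+1}(S_s)$. Since $X_{s+1}=U+W_{s+1}$, we have $E[UU^T]\preceq LI$. For $s<k\le n$, define

$$\tilde S_k=S_k-\sum_{j=s+2}^kHF^{k-j}\psi_j(S_{j-1})=HF^{k-s-1}U+H\zeta_k,\qquad\zeta_k=\sum_{j=s+1}^kF^{k-j}W_j.$$

The map $S_{s+1:n}\mapsto\tilde S$ is a triangular, volume-preserving bijection. We may therefore choose the density in Lemma 2 in the variables $\tilde S$.

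The map from $(\zeta_k)$ to $(W_k)=(\zeta_k-F\zeta_{k-1})$ has norm at most 2, and $Q\succeq I/\tau$. Hence the covariance $\Gamma$ of $(H\zeta_k)$ satisfies $\Gamma\succeq I/(4\tau)$. We can thus write $\Gamma^{-1/2}\tilde S=AU+Z$, where $Z$ is standard Gaussian and independent of $U$, and

$$A^TA\preceq4\tau\Omega,\qquad\Omega=\sum_{k\ge0}(F^k)^TH^THF^k,\qquad\operatorname{Tr}\Omega\le m\tau .$$

*Approximating $\Omega$.* We use the rational approximation technique for matrices of low displacement rank [4]. For $t>0$ and $a=(1-t)/(1+t)$, let

$$B_t=(tI-M)(tI+M)^{-1}=(F-aI)(I-aF)^{-1}.$$

From $\Omega-F^T\Omega F=H^TH$ we get

$$\Omega-B_t^T\Omega B_t=(1-a^2)(I-aF^T)^{-1}H^TH(I-aF)^{-1},$$

which is positive semidefinite of rank $m$. Let $B$ be the product of the $B_t^q$ over $t=4^l$, for the integers $|l|\le2+\log_4\tau$. By telescoping, $\Omega-B^T\Omega B$ is positive semidefinite of rank $r\le Cmq\log(2\tau)$.

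By Lemma 3 and $\|M\|\le4\tau$, every $z$ in the numerical range of $M$ satisfies

$$1/(4\tau)\le|z|\le4\tau,\qquad\operatorname{Re}z\ge|z|/(1+\kappa).$$

One of the chosen $t$ has $|z|/t\in[1/2,2]$, and for this $t$,

$$\left|\frac{t-z}{t+z}\right|^2=1-\frac{4t\operatorname{Re}z}{|t+z|^2}\le1-\frac8{9(1+\kappa)}.$$

The other factors have modulus at most one. The Crouzeix–Palencia theorem [11] bounds the norm of an analytic function of a matrix by $1+\sqrt2$ times its supremum on the numerical range. Hence $\|B\|^2\le6e^{-q/(2+2\kappa)}$.

Set $\lambda=4m\tau^2Lu$ and $q=\lceil2(1+\kappa)\log(6\lambda)\rceil$. Then $4\tau L\operatorname{Tr}(B^T\Omega B)\le1/u$.

*The reference density.* Let $\Pi$ be the orthogonal projection on the range of $\Omega-B^T\Omega B$, and let $\mathcal V$ be the range of $A\Pi$. The component $b$ of $AU$ orthogonal to $\mathcal V$ satisfies

$$E|b|^2\le E|A(I-\Pi)U|^2\le4\tau L\operatorname{Tr}(B^T\Omega B)\le1/u.$$

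As reference law for $\Gamma^{-1/2}\tilde S$, take the centred Gaussian with variance $\lambda$ on $\mathcal V$ and variance 1 on $\mathcal V^\perp$. Since $\lambda\ge2$, comparing the two Gaussian densities gives

$$\log D_s\le\frac r2\log\lambda+\frac{|AU|^2}\lambda+\langle Z,b\rangle+\frac{|b|^2}2 .$$

Each of $|AU|^2/\lambda$, $\langle Z,b\rangle^2$ and $|b|^2$ has mean at most $1/u$. Thus $D_s\le e^3\lambda^{r/2}$ with probability at least $1-3/u$, and Lemma 2 concludes. $\square$

## Appendix B

We prove Proposition 2.

(i) Take $d=m$, $H=P=I$ and $F=\sqrt{1-1/\tau}\,I$. Let $b=\lfloor(\frac12-\eta)\log_2\tau\rfloor$ and $n=mb$. Map each coordinate to $[0,1]$ by the normal distribution function. Successive sensors report the first $b$ binary digits of each coordinate, one digit per step, flipped with probability $1/\tau$. Thus $K=2$.

Let $\theta=\tau^{(\eta-1)/2}$. Between times 1 and $k\le n$, a coordinate moves by more than $\theta$ with probability at most $2n\tau^{-\eta}$. Its initial image lies within $\theta$ of a multiple of $2^{-b}$ with probability at most $2\tau^{-\eta/2}$.

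With probability $1-o(1)$, the data therefore equal the corresponding digits of $X_1$, which are uniform on $2^n$ words. It follows that $p(Y_{1:n}|X_1)\ge1/2$ and $p(Y_{1:n})\le2^{1-n}$ with probability $1-o(1)$. Apply Proposition 1(b) with $s=1$ and $\Lambda=2^{n-3}$.

(ii) Let $A$ be a large absolute constant, let $\kappa_0\ge A$, and put $h=A/\kappa\le1$. For $1\le j\le r=\lfloor(\log\tau)/(2h)\rfloor$, set

$$\omega_j=e^{-jh},\qquad\gamma_j=\omega_j/\kappa,\qquad a_j^2=h\sqrt{\omega_j}.$$

Let $z^j_k$ be independent stationary circular complex Gaussian autoregressions with coefficients $e^{-\gamma_j+i\omega_j}$, whose real and imaginary parts have unit variance. The observation is $\sum_ja_j\operatorname{Re}z_k^j$ plus standard Gaussian noise. We take $m$ independent copies of this model, so that $d=2mr$.

The irreversibility parameter is $\max_j\sin\omega_j/\sinh\gamma_j\le\kappa$. Since $\gamma_r\ge1/\tau$, the relaxation time is at most $1+\tau/2\le\tau$. Since $\sum a_j^2\le2$, we can take $K\le3^m$.

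In one copy, estimate $z_1^j$ by

$$\hat z^j=\frac2{a_jL_j}\sum_{k=0}^{L_j-1}e^{-i\omega_jk}Y_{k+1},\qquad L_j=\Big\lceil\frac{\sqrt A}{h\omega_j}\Big\rceil .$$

Here $\gamma_jL_j\le2/\sqrt A$, so $L_j\le\tau$. The error is a sum of uncorrelated terms. The drift of $z^j$ contributes at most $4\gamma_jL_j\le8/\sqrt A$ to its variance. The measurement noise contributes $4/(a_j^2L_j)\le4/\sqrt A$.

Each remaining term is $a_l/a_j$ times the average of an autoregression $\chi_k$ with coefficient $g=e^{-\gamma_l+i\nu}$, where $\nu=\pm\omega_l-\omega_j\ne0$. Summing the recursion expresses $(1-g)\sum\chi_k$ as two boundary values plus $L_j$ innovations. Also $|1-g|\ge|\nu|/2$. The variance of this term is therefore at most

$$C\,\frac{a_l^2}{a_j^2}\,\frac{1+\gamma_lL_j}{L_j^2\nu^2}.$$

For $l=j$ this is at most $C/A$. For $l\ne j$, with $x=\omega_l/\omega_j=e^{(j-l)h}$, it is at most

$$\frac{Ch^2}A\,\frac{\sqrt x\,(1+x)}{(1-x)^2}\le\frac C{A(j-l)^2},$$

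because $\cosh t/\sinh^2t\le C/t^2$. Altogether, $E|\hat z^j-z_1^j|^2\le C/\sqrt A$.

Fix $A$ so that this is at most $2e^{-2}$, and let $n=\lfloor\tau\rfloor$. Then $\operatorname{Tr}\operatorname{Cov}(X_1|Y_{1:n})\le de^{-2}$, and the arithmetic–geometric mean inequality gives $\mathcal I(X_1;Y_{1:n})\ge d$. Lemma 1 with $t=-1/4$ yields $\Pr(G_1(X_1)\le e^{d/2})\le e^{-d/16}$. For $N\le e^{d/4}$, Proposition 1(b) gives

$$\Pr(R_n>1/2)\le5e^{-d/16}.$$

If $\kappa_0$ is large enough, this is at most $1/2$, and $d\ge m\kappa\log\tau/(2A)$. $\square$

## Appendix C

We prove (15). Let $F$ be the companion matrix of the autoregression, and $H=(1,0,\dots,0)$.

*Passage to model (13).* We use standard facts on the Riccati equation [2], [17]. For a controllable and observable model, $P_0$ depends continuously on the coefficients, and $\Phi=(I-P_0H^TH)F$ has spectral radius below one. In Proposition 3, the eigenvalues of $\Phi$ are the $\beta_j$, and the innovation variance is $b_0^2\ge1$.

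The covariance of $X_0$ with the $k$th innovation is $g_k=P_0(\Phi^{k-1})^TF^TH^T$. Therefore

$$P_w:=\operatorname{Cov}(X_0|Y_{1:w})=P_0-b_0^{-2}\sum_{k\le w}g_kg_k^T,\qquad J_w=\frac12\log\frac{\det P_0}{\det P_w}. \tag{16}$$

In the stable case, $P_\infty$ is the Toeplitz matrix with symbol $f/(1+f)\ge(1+4^d\sigma^{-2})^{-1}$.

Take $a(z)=(1-\alpha z)^d$ and $\sigma=\Delta^d$, and let $\alpha\uparrow1$. These models, including the limit, are controllable and observable. By (16), $P_\infty$ is continuous in $\alpha$. Hence, for model (13), formula (14) holds with all $\alpha_i=1$, and

$$P_\infty\succeq(1+4^d\Delta^{-2d})^{-1}I. \tag{17}$$

*The constant $c_*$.* The $\beta_j$ are the zeros of $(2-z-1/z)^d+\Delta^{2d}$ in the unit disc. Explicitly,

$$\beta_j=e^{-2u_j},\qquad u_j=\operatorname{arcsinh}\big(\tfrac\Delta2e^{i\varphi_j}\big),\qquad\varphi_j=\frac{(2j-1-d)\pi}{2d}.$$

Since $\cos\varphi_j\ge1/d$, we have $|\beta_j|\le e^{-\Delta/(2d)}$. Comparing the coefficients of $z^d$ in the factorization gives $b_0^2=1/\prod\beta_j=1+O(1/d)$, as stated in section 5.

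The function arcsinh is odd, and its derivative is $1+O(\Delta^2)$ on the disc of radius $\Delta/2$. Uniformly in $j$ and $l$, it follows that

$$1-\beta_j=\Delta e^{i\varphi_j}(1+O(\Delta)),\qquad1-\beta_j\beta_l=\Delta(e^{i\varphi_j}+e^{i\varphi_l})(1+O(\Delta)).$$

Formula (14) becomes

$$J_*=\frac12\sum_{|l|<d}(d-|l|)\log\Big(2\cos\frac{\pi l}{2d}\Big)+O(1).$$

After division by $d^2$, this is a Riemann sum of a continuous function. Using $\log(2\cos(\pi t/2))=\sum_{k\ge1}(-1)^{k+1}\cos(k\pi t)/k$, we obtain

$$\frac{J_*}{d^2}\to\int_0^1(1-t)\log\Big(2\cos\frac{\pi t}2\Big)dt=\frac2{\pi^2}\sum_{k\text{ odd}}\frac1{k^3}=\frac{7\zeta(3)}{4\pi^2}.$$

*The length of the window.* The last $d$ measurements estimate the state with error covariance $I$, so $P_0\preceq I$. Also $\|F\|\le2^{d+1}$, whence $\|\Phi\|\le2^{d+2}$.

Write $\Phi$ in Schur form, as a diagonal matrix plus a strictly triangular one. Any product containing $d$ strictly triangular factors vanishes. For $k\ge d$, this gives

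$$\|\Phi^k\|\le(2^{d+3}k)^d\,e^{-(k-d)/(2d^3)}.$$

For $k\ge d^6$ and large $d$, the right side is at most $e^{-k/(4d^3)}$. By (16), $\|P_{d^6}-P_\infty\|\le e^{-d^3/3}$ for large $d$. Finally, (17) gives

$$J_*-J_{d^6}\le\frac d2\,(1+4^d\Delta^{-2d})\,e^{-d^3/3}\to0.\qquad\square$$
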